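# A Multiplicative Hartmann–Tzeng Bound for Dense Zero Patterns in Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hartmann–Tzeng bound grows with the sum of the side lengths of a multidimensional progression of zeros. It is shown that, for dense progressions in large characteristic, the minimum distance grows with the number of zeros instead. Suppose that a cyclic code of prime length $n$ in characteristic $p$ has a progression of rank $r$ with at least $\delta n$ elements in its defining set. Then $d\ge(\delta/2)^{c_r}\min(n,p)$, where $c_r$ depends only on $r$. For fixed $r$ and $\delta$ and for $p>n$, the distance is therefore linear in $n$, and linearly many errors can be corrected efficiently.

We also give a version for composite lengths. No bound that depends only on the length and the defining set can imply it.

## I. Introduction

The minimum distance of a cyclic code is usually estimated from patterns among its zeros. For a run of consecutive zeros, the BCH bound [1], [2] gains one unit of distance per zero, which is optimal. The Hartmann–Tzeng (HT) bound [3] applies to a sum of several arithmetic progressions. It gains only the *sum* of their lengths, although the number of zeros can be their *product*.

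The HT bound was extended by Roos [4], by van Lint and Wilson [5] and by Piva and Sala [6]. Boston [7] treated particular patterns by algebraic geometry. Zeh and Bezzateev [8] showed that the HT hypothesis itself can imply a larger distance; see also [9], [10]. Their non-zero-locator code fills the gaps between the runs of zeros, and when these gaps have bounded length, their bound has the order of the product. This suggests asking when the product is the right order.

We answer this question for dense progressions, prime lengths and large characteristic. Let the length $n$ be prime, let $p$ be the characteristic, and let the defining set contain a progression of rank $r$ with at least $\delta n$ elements. We prove that

$$d\ \ge\ (\delta/2)^{c_r}\min(n,p), \tag{1}$$

whatever the steps of the progression are. Over every prime field containing the $n$th roots of unity we have $p>n$, so (1) is linear in $n$ for fixed $r$ and $\delta$. In comparison, the HT bound has order $n^{1/r}$ for a progression with equal sides and distinct elements. The characteristic cannot be removed from the general theorem, and (1) gives nothing new for binary codes.

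If $p$ is extremely large, Chebotarëv's theorem makes every cyclic code of prime length MDS [11], [12]. The threshold given in [12] is about $n^{n^2}$, and the results there for polynomial-size $p$ hold on average over $p$ for a fixed word. Root counts for sparse polynomials, as in [13], lead only to a logarithmic distance.

Our proof uses Stepanov's method [14] on subvarieties of a torus. The closest earlier result is the theorem of Corvaja and Zannier [15] for curves, which we apply directly in rank two. In higher rank we have no suitable bound on the genus of the curves that arise, and we work on a larger variety instead. Lemma 2 is a variant of a Frobenius argument of Mustață and Schwede [16]. Lemma 3(a) is analogous to an estimate of Chardin and Philippon [17], and the chain of varieties in Proposition 2 is a standard device from zero estimates [18]. A related question for grids is the product expansion of Reed–Solomon codes [19]–[21]; to our knowledge its form for coprime subgroups goes back to Bafna and Vyas.

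Section II fixes notation and recalls the results we need. Section III associates a curve with each nonzero codeword and proves the main theorem. Section IV gives an explicit bound in rank two, examines the role of the characteristic, and treats sumsets and decoding. Section V lists open questions.

## II. Preliminaries

Throughout, $q$ is a power of the prime $p$, and $n\ge2$ is coprime to $p$. We fix an algebraic closure $\mathbb K$ of $\mathbb F_q$ and an element $\alpha\in\mathbb K$ of order $n$. All codes are nonzero. A cyclic code $\mathcal C$ of length $n$ over $\mathbb F_q$ has minimum distance $d$ and defining set

$$D_{\mathcal C}=\{j\in\mathbb Z_n:\ c(\alpha^j)=0\text{ for all }c(x)\in\mathcal C\}.$$

**Definition 1 (Progression and Core).** A *progression of rank $r$* is a set

$$P=\{e+i_1m_1+\dots+i_rm_r:\ 0\le i_l\le s_l\}\subseteq\mathbb Z_n. \tag{2}$$

It is *proper* if $|P|=\prod_l(s_l+1)$. Its *core* is

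$$P_0=\{i_1m_1+\dots+i_rm_r:\ 0\le i_l\le\lfloor s_l/(4r)\rfloor\}.$$

If $P\neq\mathbb Z_n$, then $n^*$ denotes the least divisor $m$ of $n$ such that $P_0$ misses a residue class modulo $m$. For prime $n$ we have $n^*=n$.

**Theorem 1 (HT Bound, [3], [4]).** If $P\subseteq D_{\mathcal C}$ and all $m_l$ are coprime to $n$, then $d\ge s_1+\dots+s_r+2$.

In rank two it is customary to write $m_1=1$, $m_2=m$, $s_1=\nu$ and $s_2=d_0-2$. For $m>\nu+1$ coprime to $n$, a Reed–Solomon non-zero-locator code gives [8]

$$d\ \ge\ \left\lceil d_0+\frac{(d_0-1)\nu}{m-\nu}\right\rceil. \tag{3}$$

We now fix geometric notation. Let $\mathbb T=(\mathbb K^*)^r$, and fix positive integers $b_1,\dots,b_r$. A polynomial in $X_1,\dots,X_r$ has *level at most $k$* if its degree in $X_l$ is at most $kb_l$ for every $l$. For integer $k$, these polynomials are the sections of $kL$, where $L=\mathcal O(b_1,\dots,b_r)$ on $(\mathbb P^1)^r$.

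Zero sets are taken in $\mathbb T$. A *variety* is an irreducible closed subset of $\mathbb T$, and a *curve* is a variety of dimension one. A variety $V$ of dimension $j$ has degree $\deg V=L^j\cdot\overline V$.

For $Y\subseteq\mathbb T$, let $h_Y(k)$ be the dimension of the space of functions on $Y$ given by polynomials of level at most $k$. If $Y$ is a coset of a finite subgroup $H$, then $h_Y(k)$ is the number of characters of $H$ given by monomials of level at most $k$.

We use two known facts about a variety $V$ of dimension $j\ge1$ and an integer $k\ge1$.

- **Bézout's theorem** [22, §§4.3, 12.4]. A polynomial $g$ of level at most $k$ that is not identically zero on $V$ cuts out an effective cycle of degree $k\deg V$ on $\overline V$. At a zero $x\in V$ of $g$, this cycle has multiplicity at least $\operatorname{mult}_xV$. If $V$ is smooth at $x$, the multiplicity is the order of vanishing $\operatorname{ord}_xg$ of $g$ on $V$.
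- **Chardin's bound** [23]:
$$h_V(k)\le\binom{k+j}{j}\deg V. \tag{4}$$

## III. The Heavy Curve of a Codeword

A codeword is a linear relation among the values of polynomials at points of a finite subgroup of $\mathbb T$. We first show that such a relation forces many of these points onto a curve. We then show that, in large characteristic, these points are dense in a coset of a subgroup.

**Definition 2 (Heavy Curve).** Let $k\ge1$ be an integer. A curve $C$ is *$k$-heavy* for a finite set $S\subset\mathbb T$ if

$$\sum_{x\in S}\operatorname{mult}_xC>k\deg C.$$

By Bézout's theorem, every polynomial of level at most $k$ that vanishes on $S\cap C$ then vanishes on $C$.

**Lemma 1.** Let $R,k\ge1$ be integers. Let $Y$ be a finite set of isolated points of the zero set of some polynomials of level at most $R$. Then every variety $V$ of dimension $j$ satisfies

$$\sum_{x\in Y}\operatorname{mult}_xV\le R^j\deg V.$$

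Suppose also that $j\ge1$, that $Y$ consists of smooth points of $V$, and that $g$ has level at most $k$ and is not identically zero on $V$. Then

$$\sum_{x\in Y}\operatorname{ord}_xg\le kR^{j-1}\deg V.$$

*Proof.* The first claim is clear for $j=0$. If $j\ge1$ and $V$ meets $Y$, then one of the given polynomials is not identically zero on $V$. Apply Bézout's theorem to it, and apply induction to the components of the resulting cycle that meet $\mathbb T$. The second claim follows by applying the first to the components of the cycle cut out by $g$. ∎

**Lemma 2 (Interpolation).** If no curve is $k$-heavy for the finite set $Y$, then $h_Y(2rk)=|Y|$.

*Proof.* Fix $x\in Y$. It suffices to find a polynomial of level at most $2rk$ that vanishes on $Y\setminus\{x\}$ but not at $x$.

Blow up $(\mathbb P^1)^r$ at $Y\setminus\{x\}$, and let $E$ be the exceptional divisor. By hypothesis, $kL-E$ has nonnegative degree on the strict transform of every curve meeting $\mathbb T$. It has positive degree on curves inside $E$ and on curves in the boundary. Hence it is nef. The class $k'L-E$ is ample for large $k'$, so the convex combination $2kL-E$ is ample [24, §1.4].

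For a large power $Q$ of $p$, the divisor $rQ(2kL-E)$ therefore has no base points. This gives a polynomial $g$ of level at most $2rkQ$ with $g(x)\ne0$ that vanishes to order at least $rQ$ at every $y\in Y\setminus\{x\}$. Write

$$g=\sum_{\beta\in\{0,\dots,Q-1\}^r}X^\beta g_\beta^{\,Q}.$$

Each $g_\beta$ has level at most $2rk$.

For $y\in Y\setminus\{x\}$, the polynomial $g$ lies in the ideal generated by the $(X_l-y_l)^Q$. Modulo this ideal, the $X^\beta$ are linearly independent and $g_\beta^Q\equiv g_\beta(y)^Q$. Thus every $g_\beta$ vanishes at $y$. Since $g(x)\neq 0$, some $g_\beta$ does not vanish at $x$. ∎

**Lemma 3.** Let $t\ge1$ be an integer. Let $V$ be an irreducible component, of dimension $j\ge1$, of the zero set of some polynomials of level at most $t$.

(a) For every integer $k\ge t$, we have $h_V(2rk)\ge k^j\deg V$.

(b) There are $r-j$ polynomials of level at most $10r^2t$ that vanish on $V$ and have linearly independent gradients at a general point of $V$.

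*Proof.* (a) By Bertini's theorem, general polynomials $z_1,\dots,z_j$ of level at most $k$ meet $V$ transversally in a set $Y$ of $k^j\deg V$ smooth points. These points can be taken in any given dense open subset of $V$, and in particular off the other components. They are then isolated zeros of polynomials of level at most $k$. By Lemma 1, no curve is $k$-heavy for $Y$. Lemma 2 gives $h_V(2rk)\ge h_Y(2rk)=|Y|$.

(b) Replacing each $b_l$ by $tb_l$, we may assume $t=1$. Put $k=10r^2$ and $F=\mathbb K(V)$.

Suppose that the claim fails. Then there is a vector $\xi\in F^r$, not tangent to $V$, such that

$$\xi g:=\sum_l\xi_l\,\partial g/\partial X_l$$

is zero in $F$ for every $g$ of level at most $k$ that vanishes on $V$. On polynomials of level at most $k$, the map $\Phi(g)=(g|_V,\xi g)\in F^2$ therefore has rank $h_V(k)$.

Choose $z_1,\dots,z_j$ of level at most $1$ and $Y$ as in (a), with $\xi$ regular and not tangent at the points of $Y$. Then $|Y|=\deg V$, and the $z_i$ are local parameters of $V$ at each point of $Y$. After subtracting a tangent vector field regular on $Y$, we may assume that $\xi z_i=0$ for all $i$. Now $\Phi$ is linear over $\mathbb K[z_1,\dots,z_j]$.

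For $x\in Y$, Lemma 2 gives a polynomial $\varphi_x$ of level at most $2r$ that equals $1$ at $x$ and $0$ on the rest of $Y$. Choose an affine-linear $\psi_x$ with $\psi_x(x)=0$ and $(\xi\psi_x)(x)=1$. At $y\in Y$,

$$\Phi(\varphi_x)(y)=(\mathbf 1_{x=y},\,*),\qquad \Phi(\varphi_x^2\psi_x)(y)=(0,\,\mathbf 1_{x=y}).$$

Hence the values of these $2|Y|$ vectors form a basis of $(\mathbb K^2)^Y$.

It follows that the vectors are independent over $\mathbb K[z_1,\dots,z_j]$. Indeed, expand a nontrivial relation at each point of $Y$ and take the terms of lowest total degree occurring in its coefficients. This would give a nontrivial relation among the values.

The polynomials $\varphi_x$ and $\varphi_x^2\psi_x$ have level at most $4r+1$. Multiplying them by monomials in the $z_i$ gives

$$h_V(k)\ge2\binom{k-4r-1+j}{j}\deg V\ge2\Big(1-\frac{r(4r+1)}{k+1}\Big)\binom{k+j}{j}\deg V.$$

Since $2r(4r+1)<k+1$, this contradicts (4). ∎

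The next proposition is the only step of this section that needs $p$ to be large.

**Proposition 1.** There is a positive integer $\kappa$, depending only on $r$, with the following property. Let $1\le t\le v\le R$ be integers with $v/t\ge(2R/v)^\kappa$. Let $\Gamma\subset\mathbb T$ be a finite subgroup with $h_\Gamma(R)=|\Gamma|$. Let $V$ be a variety of dimension $j\ge1$, and let $S\subseteq V\cap\Gamma$. Suppose that

1. $V$ is a component of the zero set of some polynomials of level at most $t$;
2. every polynomial of level at most $v$ that vanishes on $S$ vanishes on $V$;
3. $p>R^3|S|$.

Then $V$ is a coset of a subtorus.

*Proof.* Assume that $V$ is not such a coset. In particular, $j<r$. Put

$$t'=10r^3t,\quad Z=\lceil2r(16r^2R/v)^r\rceil+2,\quad U=Z^j,\quad M=Z^{j+1}-1,\quad N=U^{j+1}.$$

Then $M\le M^j<N$. Since $2R/v\ge2$, the number $N$ is bounded by a power of $2R/v$ whose exponent depends only on $r$. We can therefore choose $\kappa$ so that

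$$8N^3t'\le v. \tag{5}$$

In particular, $M$, $U$ and $3r^2$ are at most $R$. Hypothesis 2 implies that $S$ is nonempty, so $R<p$.

*Step 1: Derivations of small level.* Take $f_1,\dots,f_{r-j}$ from Lemma 3(b). After renumbering the variables,

$$J=\det\big(X_l\,\partial f_i/\partial X_l\big)_{1\le i\le r-j,\ j<l\le r}$$

is not identically zero on $V$. It has level at most $t'$. The open set $V^\circ=V\setminus\{J=0\}$ is smooth, with local coordinates $X_1,\dots,X_j$ at every point.

Let $\partial_1,\dots,\partial_j$ be the corresponding derivations of $F=\mathbb K(V)$, and put $\theta_i=X_i\partial_i$. For a multi-index $\gamma$, the operator $X^\gamma\partial^\gamma$ is a polynomial of degree $|\gamma|$ in the $\theta_i$ with integer coefficients.

Let $\mathcal A_k\subset F$ be the space of functions $g/J^k$ with $g$ of level at most $kt'$. Then $\mathcal A_k\subseteq\mathcal A_{k+1}$ and $\mathcal A_k\mathcal A_{k'}\subseteq\mathcal A_{k+k'}$. Differentiating the equations $f_i=0$ and using Cramer's rule gives $\theta_iX_l/X_l\in\mathcal A_1$. The quotient rule then gives $\theta_i\mathcal A_k\subseteq\mathcal A_{k+2}$. Hence, for every Laurent monomial $w$,

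$$\theta^\gamma(\mathcal A_k\,w)\subseteq\mathcal A_{k+2|\gamma|}\,w. \tag{6}$$

Let $S^\circ=S\cap V^\circ$. Applying hypothesis 2 to $gJ$ shows that

$$\text{every }g\text{ of level at most }v/2\text{ that vanishes on }S^\circ\text{ vanishes on }V. \tag{7}$$

Lemma 3(a) with $k=\lfloor v/(4r)\rfloor$ now gives

$$|S^\circ|\ge h_V(v/2)\ge\Big(\frac v{8r}\Big)^j\deg V\ge\deg V. \tag{8}$$

*Step 2: Monomials equal to one on $\Gamma$.* Each monomial $X_l^{2rRb_l}$ agrees on $\Gamma$ with a monomial of level at most $R$. Let $u_l$ be their quotient, so that $u_l=1$ on $\Gamma$.

Divide the $l$th column of the exponent matrix of $u_1,\dots,u_r$ by $Rb_l$. The result is $2r$ times the identity minus a matrix with entries in $[0,1]$, so it is invertible. Thus $\Gamma$ lies in a finite zero set of binomials of level at most $2rR$.

Some $j+1$ of the $u_l$ are multiplicatively independent modulo constants on $V$. Otherwise $r-j$ independent Laurent monomials would be constant on $V$, and $V$ would be a coset of a subtorus.

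Let $w_1,\dots,w_N$ be the products of these $j+1$ monomials with exponents in $\{0,\dots,U-1\}$. They are distinct elements of $F$, and they all equal $1$ on $\Gamma$. We consider functions

$$G=\sum_{i=1}^Na_iw_i,\qquad a_i\in\mathcal A_{2N^2}. \tag{9}$$

Multiplication by $J^{2N^2}$ and by a monomial turns $G$ into a polynomial of level at most $2N^2t'+2r^2UR\le3r^2UR$. It does not change the orders of vanishing on $V^\circ$. If $G\ne0$, Lemma 1 gives

$$\sum_{x\in S^\circ}\operatorname{ord}_xG\le3r^2UR\,(2rR)^{j-1}\deg V. \tag{10}$$

A single point is cut out by polynomials of level at most $1$. For $G\neq0$ and $x\in S^\circ$, Lemma 1 and (8) therefore also give

$$\operatorname{ord}_xG\le3r^2UR\deg V\le R^3|S|<p. \tag{11}$$

*Step 3: If the $a_i$ in (9) are not all zero, then $G\ne0$.* Suppose that $G=0$. Choose a minimal $\mathbb K$-linearly dependent family among the nonzero terms. After rescaling and renumbering,

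$$g_{\mu+1}=g_1+\dots+g_\mu,\qquad g_i=a_iw_i,\qquad 1\le\mu<N,$$

where $g_1,\dots,g_\mu$ are independent over $\mathbb K$.

Let $W_k\subseteq F^\mu$ be the $F$-span of the vectors $(\theta^\gamma g_1,\dots,\theta^\gamma g_\mu)$ with $|\gamma|\le k$. If $W_k=W_{k+1}$, then $W_k$ is stable under every $\theta_i$. The chain is therefore constant from $k=\mu-1$ on.

Suppose that $W_{\mu-1}\ne F^\mu$. Then all $\mu\times\mu$ determinants formed from these vectors vanish, for all choices of multi-indices. Evaluate them at some $x\in S^\circ$. We obtain a nontrivial $\mathbb K$-linear combination of $g_1,\dots,g_\mu$ that vanishes at $x$ together with all its derivatives. It has order at least $p$ there, contrary to (11).

Hence some determinant $\det(\theta^{\gamma_i}g_l)_{1\le i,l\le\mu}$ with all $|\gamma_i|<\mu$ is nonzero. It does not change when $g_1$ is replaced by $g_{\mu+1}$. Use (6) to extract the factor $w_l$ from each column of both determinants, and cancel $w_2\cdots w_\mu$. This gives

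$$\Omega\,w_1=\Omega'\,w_{\mu+1}\quad\text{with nonzero }\Omega,\Omega'\in\mathcal A_{4N^3}.$$

On $S^\circ$ we have $w_1=w_{\mu+1}=1$, so $\Omega-\Omega'$ vanishes there. By (5), its numerator has level at most $v/2$. Now (7) gives $\Omega=\Omega'$, and thus $w_1=w_{\mu+1}$, a contradiction.

*Step 4: The auxiliary function.* Consider the linear system

$$\sum_{i=1}^Na_i\,w_i\,\theta^\gamma(w_i^{-1})=0\qquad(|\gamma|<M). \tag{12}$$

It has at most $M^j<N$ equations, and its coefficients lie in $\mathcal A_{2M}$ by (6). Cramer's rule gives a nonzero solution with $a_i\in\mathcal A_{2MN}\subseteq\mathcal A_{2N^2}$. By Step 3, the corresponding $G$ is nonzero. The equations (12) also hold with $\partial^\gamma$ in place of $\theta^\gamma$.

Let $x\in S^\circ$, and let $\mathfrak m_x$ be its maximal ideal in the local ring of $V$. Since $M<p$, every function $f$ regular at $x$ satisfies

$$f(x)\equiv\sum_{|\gamma|<M}\frac{(x-X)^\gamma}{\gamma!}\,\partial^\gamma f\pmod{\mathfrak m_x^M}.$$

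This is checked on monomials in $X_1-x_1,\dots,X_j-x_j$ by the binomial theorem. Apply it to $f=w_i^{-1}$, for which $f(x)=1$. Multiplying by $a_iw_i$, summing over $i$ and using (12) gives $\operatorname{ord}_xG\ge M$.

Now (8) and (10) yield $M\,(v/(8r))^j\le3r^2UR\,(2rR)^{j-1}$. Therefore

$$Z-1\le M/U\le2r(16r^2R/v)^r,$$

which contradicts the choice of $Z$. ∎

**Proposition 2 (Heavy Curves Come from Subgroups).** There is a constant $\kappa'$, depending only on $r$, with the following property. Let $\Gamma\subset\mathbb T$ be a finite subgroup with $h_\Gamma(\rho)=|\Gamma|$ for an integer $\rho\ge1$, and put $\eta=(2\rho)^{-\kappa'}$. Let the curve $C$ be $1$-heavy for $S\subseteq C\cap\Gamma$. Then either $|S|\ge\eta p$, or $S$ lies in a coset of a subgroup $H\le\Gamma$ with $|S|\ge\eta|H|$.

*Proof.* Choose $\sigma\in\{4\rho,4\rho+1\}$ coprime to $p$, and put

$$t_i=\sigma^{(\kappa+1)^r-(\kappa+1)^{r-i}}\quad(0\le i\le r),\qquad A=t_r,\qquad R=2\rho A.$$

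Then $t_0=1$ and $2R\le\sigma^{(\kappa+1)^r}$. It follows that $t_{i+1}/t_i\ge(2R/t_{i+1})^\kappa$ for all $i<r$.

To make room for these levels, we pull back along the map $\pi(x)=(x_1^A,\dots,x_r^A)$, which is finite and étale of degree $A^r$. Let $\Gamma'=\pi^{-1}\Gamma$. Every character of $\Gamma'$ is given by a monomial $X^{\beta+A\lambda}$, where $0\le\beta_l<A$ and $X^\lambda$ has level at most $\rho$. Hence $h_{\Gamma'}(R)=|\Gamma'|$.

The preimage $\pi^{-1}C$ has degree $A^{r-1}\deg C$. Its total multiplicity on $\pi^{-1}S$ exceeds $A^r\deg C$. Some component $C'$ is therefore $A$-heavy for $S'=C'\cap\pi^{-1}S$. Since $C'$ maps onto $C$, we have $\pi(S')=S$. Also $|S'|\le A^r|S|$.

Let $Y_i$ be the zero set of all polynomials of level at most $t_i$ that vanish on $C'$. Let $j_i$ be the largest dimension of a component of $Y_i$ containing $C'$. Then $r\ge j_0\ge\dots\ge j_r\ge1$, so $j_i=j_{i+1}$ for some $i$.

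Choose a component $V\supseteq C'$ of $Y_{i+1}$ of this dimension. It is also a component of $Y_i$. A polynomial of level at most $t_{i+1}\le A$ that vanishes on $S'$ vanishes on $C'$, and hence on $V$. Thus the first two hypotheses of Proposition 1 hold for $\Gamma'$ and $S'$, with $t=t_i$ and $v=t_{i+1}$.

If the third hypothesis fails, then $p\le R^3A^r|S|$. Otherwise $V$ is a coset of a subtorus. In that case $V\cap\Gamma'$ is a coset $xH'$ of a subgroup of $\Gamma'$, and it contains $S'$. The exponent box of level $R$ is covered by $R^r$ translates of the box of level $1$. Hence

$$|H'|=h_{xH'}(R)\le R^rh_V(1)=R^rh_{S'}(1)\le R^rA^r|S|,$$

and $S$ lies in a coset of $H=\pi(H')$.

In both cases the loss is at most $R^{2r+3}$. This is bounded by a power of $2\rho$ whose exponent depends only on $r$. ∎

We can now bound the minimum distance.

**Theorem 2 (Minimum Distance).** For every $r\ge1$ there is a constant $c_r$ with the following property. Let $\mathcal C$ be a cyclic code of length $n$ in characteristic $p\nmid n$. Suppose that $D_{\mathcal C}$ contains a progression $P$ of rank $r$ with $|P|\ge\delta n$, where $\delta>0$. Then

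$$d\ \ge\ (\delta/2)^{c_r}\min(n^*,p).$$

In particular, (1) holds when $n$ is prime.

*Proof.* Put $b_l=\lfloor s_l/(4r)\rfloor$. The set $P$ is covered by $(4r)^r$ translates of its core, so $|P_0|\ge\delta_0n$ with $\delta_0=\delta/(4r)^r$.

If $P_0$ generates a proper subgroup of $\mathbb Z_n$, then $n^*$ is at most the index of that subgroup, which is at most $1/\delta_0$. For large $c_r$ the claim then follows from $d\ge1$.

We may thus assume that $P_0$ generates $\mathbb Z_n$. We may also assume that all $b_l\ge1$. Indeed, we can delete the other indices and keep the remaining $b_l$. This leaves $P_0$ unchanged and preserves the inequalities $4rb_l\le s_l$.

The points $x_i=(\alpha^{im_1},\dots,\alpha^{im_r})$, for $i\in\mathbb Z_n$, form a subgroup $\Gamma\subset\mathbb T$ of order $n$. For an integer $k\ge1$, the number $h_\Gamma(k)$ is the size of the $k$-fold sumset of $P_0$.

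Consider the Cayley graph of $\mathbb Z_n$ generated by $P_0-P_0$. Along a shortest path, the closed neighborhoods of every third vertex are disjoint. The diameter is therefore less than $3/\delta_0$. Since $P_0-P_0$ is a translate of $P_0+P_0$, we obtain $h_\Gamma(\rho)=n$ for $\rho=\lceil6/\delta_0\rceil$.

Let $c(x)=\sum_ic_ix^i$ be a codeword of weight $d$, and let $Y=\{x_i:c_i\ne0\}$. Because $P\subseteq D_{\mathcal C}$,

$$\sum_ic_i\,\alpha^{ie}g(x_i)=0$$

for every $g$ of level at most $4r$. Thus $h_Y(4r)<|Y|$. By Lemma 2, some curve $C$ is $2$-heavy for $S=Y\cap C$. Consequently,

$$h_S(1)=h_C(1)<h_C(2)=h_S(2)\le|S|\le d. \tag{13}$$

To see the strict inequality, note that equality would make the functions of level at most $1$ on $C$ closed under multiplication by every $X_l$. The polynomial functions on $C$ would then form a finite-dimensional space.

Apply Proposition 2. In its first case, $d\ge\eta p$. In its second case, $S\subseteq xH$ and $d\ge\eta|H|$. By (13), polynomials of level at most $1$ do not give all functions on $S$, so they do not give all functions on $xH$. This means that $P_0$ misses a residue class modulo $|H|$, and hence $|H|\ge n^*$.

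Finally, $\eta=(2\rho)^{-\kappa'}\ge(\delta/2)^{c_r}$ for a suitable $c_r$. ∎

## IV. Comparison with the Hartmann–Tzeng Bound and Consequences

### A. An Explicit Bound in Rank Two

In rank two, Proposition 2 can be replaced by the following result of Corvaja and Zannier [15, Theorem 2]. Let $u_1,u_2$ be rational functions on a smooth projective curve of genus $g$ over $\mathbb K$. Assume that they have nonzero differentials and are multiplicatively independent modulo constants. Let $\Sigma$ be the set of their zeros and poles, and put $\chi=|\Sigma|+2g-2$. Then

$$\sum_{z\notin\Sigma}\min_{i=1,2}\operatorname{ord}_z(u_i-1)\le\max\Big(3\,(2\chi\deg u_1\deg u_2)^{1/3},\ \frac{12\deg u_1\deg u_2}{p}\Big). \tag{14}$$

**Theorem 3.** Let $n$ be prime, and let $D_{\mathcal C}$ contain a proper progression $P$ of rank two. Then

$$d\ \ge\ 2^{-18}\,\frac{|P|}{n}\,\min(|P|,p).$$

*Proof.* If $s_1<8$ or $s_2<8$, the BCH bound gives $d\ge|P|/8$. Otherwise put $b_l=\lfloor s_l/8\rfloor$ and $B=b_1b_2\ge|P|/256$. Take $\Gamma$, $C$ and $S$ as in (13). We may assume that $|S|<B$.

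Some nonzero polynomial of level at most $1$ then vanishes on $S$, and hence on $C$. The equation of $C$ therefore has degree $k_l\le b_l$ in $X_l$. With $\Delta=\deg C=b_1k_2+b_2k_1$, we get

$$d\ge h_C(2)=(2b_1+1)k_2+(2b_2+1)k_1-k_1k_2\ge\Delta.$$

The curve $C$ is not a coset of a subtorus. If it were, it would contain $\Gamma$, because $|S|\ge2$ and $n$ is prime. That would give $|S|\ge h_\Gamma(1)>B$.

Minkowski's second theorem gives two independent Laurent monomials $u_1,u_2$ that equal $1$ on $\Gamma$, where the exponent of $X_l$ in $u_i$ has absolute value at most $\rho_ib_l$ and $\rho_1\rho_2\le n/B$. Properness gives $\rho_i\ge1$.

On the smooth projective model of $C$, the $u_i$ are multiplicatively independent modulo constants, and $\deg u_i\le\rho_i\Delta$. The genus is at most $(k_1-1)(k_2-1)$, and $|\Sigma|\le2(k_1+k_2)$. Hence $\chi\le2k_1k_2\le\Delta^2/(2B)$.

If some $u_i$ has zero differential, then $p\le\deg u_i\le n\Delta/B$. Otherwise (14) applies, and its left side is at least $\sum_{x\in S}\operatorname{mult}_xC>2\Delta$. In every case,

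$$\Delta\ge\min\Big(\frac{8B^2}{27n},\ \frac{Bp}{6n}\Big).$$

Substituting $B\ge|P|/256$ proves the claim. ∎

**Example 1.** Let $n$ be prime and $p>n$. Let $P$ be proper of rank two, with both sides of order $n^a$, where $1/3<a\le1/2$. The HT bound has order $n^a$. Theorem 3 gives the larger order $n^{4a-1}$.

### B. The Role of the Characteristic

Some dependence on the divisors of $n$ is unavoidable in Theorem 2. If $P$ misses the class $a$ modulo a divisor $m$ of $n$, then the word $\sum_{i<m}\alpha^{-ain/m}x^{in/m}$ has weight $m$ and vanishes at $\alpha^j$ for all $j\in P$.

The next proposition shows that the dependence on $p$ is also necessary. Its first part uses the classical fact that lines of a projective plane support words of small weight.

**Proposition 3.** Let $\ell$ be an odd prime, let $n=\ell^2+\ell+1$, and let

$$P=\{i_1+(\ell+1)i_2:\ 0\le i_1\le(\ell-1)/2,\ \ 0\le i_2\le(\ell-3)/2\}.$$

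Then $|P|\ge n/7$ and $n^*\ge\varepsilon n$ for an absolute constant $\varepsilon>0$. Moreover:

(a) Over $\mathbb F_{\ell^3}$, the cyclic code with defining set $P$ has $d=\ell<\sqrt n$.

(b) In characteristic $p>n$, every cyclic code with $P\subseteq D_{\mathcal C}$ has $d\ge\varepsilon'n$ for an absolute constant $\varepsilon'>0$.

*Proof.* The progression is proper, so $|P|=(\ell^2-1)/4\ge n/7$.

Let $m\mid n$, and let $\zeta\in\mathbb C$ be a primitive sixth root of unity. Since $(\ell+1)^2-(\ell+1)+1=n$, the assignment $\zeta\mapsto\ell+1$ defines a ring homomorphism $\mathbb Z[\zeta]\to\mathbb Z_m$. Its kernel is a principal ideal of norm $m$, and so it is a hexagonal lattice with covering radius $\sqrt{m/3}$.

The core contains the images of all lattice points in a rhombus of side $b=\lfloor(\ell-3)/16\rfloor$, whose inradius is $b\sqrt3/4$. It therefore meets every class modulo $m$ when $m\le9b^2/16$. This proves $n^*\ge\varepsilon n$, and (b) follows from Theorem 2.

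For (a), choose $\omega\in\mathbb F_{\ell^3}\setminus\mathbb F_\ell$. The elements $y_t=(\omega+t)^{\ell-1}$, for $t\in\mathbb F_\ell$, are distinct $n$th roots of unity. They satisfy

$$y_t=\frac{\omega^\ell+t}{\omega+t},\qquad y_t^{\ell+1}=\frac{\omega^{\ell^2}+t}{\omega+t}.$$

For $j\in P$, the expression $(\omega+t)^{\ell-2}y_t^j$ is thus a polynomial of degree $\ell-2$ in $t$. Its sum over $\mathbb F_\ell$ vanishes, which gives a codeword of weight $\ell$. Theorem 1 gives $d\ge\ell$. ∎

For this family, Theorem 2 has the correct order both when $p=\ell$ and when $p>n$. By (a), no bound that depends only on $n$ and the defining set can exceed $\sqrt n$ here. Over fields containing $\alpha$, this includes the BCH, HT, Roos and shift bounds. The non-zero-locator bound (3) is also at most $\ell$.

### C. Sumsets of Zeros

The progression need not be given in advance. It can be found inside any sum of three dense sets.

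**Corollary 1.** For every $\delta>0$ there is $\varepsilon(\delta)>0$ such that a cyclic code $\mathcal C$ of prime length $n$ has $d\ge\varepsilon(\delta)\min(n,p)$ in each of the following cases.

(a) $D_{\mathcal C}\supseteq A_1+A_2+A_3$ for some sets $A_i\subseteq\mathbb Z_n$ with $|A_i|\ge\delta n$.

(b) $\mathcal C$ has rate at least $\delta$, and the componentwise products of four codewords do not span $\mathbb F_q^n$.

*Proof.* (a) We use the Fourier argument of Freiman, Halberstam and Ruzsa [25]. Convolutions and complex Fourier coefficients are normalized by averaging. The function $f=1_{A_1}*1_{A_2}*1_{A_3}$ satisfies $f(x)\ge\delta^3$ for some $x$.

By Parseval's identity, the set $\Xi=\{\xi:|\widehat{1_{A_1}}(\xi)|\ge\delta^3/4\}$ has at most $16\delta^{-6}$ elements. Let $\mathcal B$ be the Bohr set of all $y$ such that $\xi y/n$ is within $\delta^3/13$ of an integer for every $\xi\in\Xi$. For $y\in\mathcal B$,

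$$|f(x+y)-f(x)|\le\frac{\delta^3}2\sum_\xi|\widehat{1_{A_2}}(\xi)|\,|\widehat{1_{A_3}}(\xi)|\le\frac{\delta^3}2.$$

Hence $x+\mathcal B\subseteq D_{\mathcal C}$. A Bohr set in $\mathbb Z_n$ with $r$ frequencies and radius $\beta<1/2$ contains a progression of rank at most $r$ with at least $(\beta/r)^rn$ elements [26, Proposition 4.23]. Theorem 2 now applies.

(b) Let $A=\mathbb Z_n\setminus D_{\mathcal C}$, so that $|A|\ge\delta n$. Over $\mathbb K$, the code is spanned by the vectors $(\alpha^{-ij})_i$ with $j\in A$. The span of the products is spanned by those with $j\in A+A+A+A$. Some $e$ lies outside this sumset, and then $e-A-A-A\subseteq D_{\mathcal C}$. Apply (a). ∎

### D. Decoding

Theorem 2 supplies an error-locating pair in the sense of Duursma and Kötter [27].

**Corollary 2.** Let $n$ be prime, and let a progression $P\subseteq D_{\mathcal C}$ of rank $r$ with $|P|\ge\delta n$ be given. If

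$$\tau+1<(\delta/2^{r+1})^{c_r}\min(n,p),$$

then any $\tau$ errors can be corrected with $O(n^3)$ operations in $\mathbb F_q(\alpha)$.

*Proof.* Let $P'=\{\sum_li_lm_l:0\le i_l\le\lfloor s_l/2\rfloor\}$. Then $e+P'+P'\subseteq P$ and $|P'|\ge2^{-r}\delta n$. By Theorem 2 over $\mathbb F_q(\alpha)$, any $\tau+1$ columns of the matrix $(\alpha^{ij})_{j\in P',\,i\in\mathbb Z_n}$ are independent.

Let $\epsilon(x)$ be the error. The syndromes $\epsilon(\alpha^j)$ are known for $j\in P$. Compute the space of polynomials $\Lambda(x)=\sum_{j\in P'}\Lambda_jx^j$ satisfying

$$0=\sum_{j\in P'}\Lambda_j\,\epsilon(\alpha^{e+j+j'})=\sum_i\epsilon_i\,\alpha^{ie}\Lambda(\alpha^i)\,\alpha^{ij'}\qquad\text{for all }j'\in P'.$$

By independence, these are exactly the $\Lambda$ that vanish at all error positions. Independence of $\tau+1$ columns shows that they have no further common zero among the $\alpha^i$. This locates the errors, and one more linear system determines their values. ∎

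## V. Conclusion and Outlook

For prime lengths and characteristic larger than the length, a progression of zeros with fixed rank and fixed density forces a linear minimum distance. The product behavior that Zeh and Bezzateev found for short gaps therefore holds for all steps in this range. Proposition 3 shows that a proof of the general theorem has to use the characteristic.

The constants $c_r$ obtained here are very large, so the improvement is asymptotic. We do not know whether $d\ge(1-o(1))|P|$ holds for dense progressions of fixed rank and prime length once $p$ exceeds a fixed power of $n$. We also do not know whether two summands suffice in Corollary 1.
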